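# When is the balanced excitation and measurement pattern optimal for a cascade of identical modules?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the choice of the nodes to excite and to measure when a cascade network with $n$ nodes is identified by the prediction error method. All modules equal one stable transfer function $G$, which may have any number of parameters, and the signal-to-noise ratio is uniform. The balanced pattern excites the first half of the nodes and measures the second half. Mapurunga and Bazanella proposed it as a guideline and showed that it is optimal for $n=4$ under a matrix inequality on the module. That inequality holds, for instance, if $|G|\ge1$ at every frequency.

We prove that the same inequality makes the balanced pattern both A-optimal and D-optimal among all $2^{n-2}$ minimal patterns, for every $n\ge4$. The optimum is unique up to mirroring. We then drop the inequality and decide the question for long cascades. The balanced pattern is A-optimal for all large $n$ if $\|G\|_\infty>1$ or $|G|\equiv1$. In every other case it fails to be A-optimal for all large $n$.

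**Keywords:** Dynamic networks, network identification, variance analysis, experiment design.

## 1. Introduction

Models of interconnected systems are often obtained from experiments in which only some node signals are excited and only some are measured. The choice of these two sets is called an excitation and measurement pattern (EMP). The first requirement on an EMP is that it make the modules identifiable. For a cascade it is enough to excite the source, measure the sink, and do one of the two at each remaining node (Bazanella et al., 2019). This leaves exponentially many experiments of the same cost, and they differ widely in accuracy.

Wahlberg et al. (2009) analyzed the variance of the estimates in a cascade excited only at its source. Mapurunga and Bazanella (2021a) introduced the problem of finding the most accurate minimal EMP and studied it for modules with one parameter. They observed that it pays to excite the first half of a cascade and to measure the second half. We call this EMP *balanced*.

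The closest work to ours is Mapurunga and Bazanella (2021b), which treats identical rational modules under a uniform signal-to-noise ratio. For four and five nodes, they prove that exciting the first two nodes is better than exciting the source alone. For four nodes, they also give a matrix inequality under which the balanced EMP is the best of all. For longer cascades their support for the guideline is numerical. We know of no earlier proof of optimality for general $n$.

We keep the assumptions of identical modules and uniform signal-to-noise ratio and obtain three results.

- The four- and five-node comparisons extend to all $n\ge4$, with no condition on the gain (Theorem 3.1).
- Our main result is that the four-node inequality suffices for every $n\ge4$, against every minimal EMP (Theorem 4.1). The conclusion holds for the sum of the module covariances in the positive definite order, hence for the trace. It also holds for the determinant of the full covariance matrix.
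- Without that inequality, the guideline is correct for long cascades exactly when $\|G\|_\infty>1$ or $|G|\equiv1$ (Theorem 5.1). If $\|G\|_\infty<1$, following it loses a factor exponential in $n$.

The proofs view covariances as matrix-valued effective resistances, an idea from estimation with relative measurements (Barooah and Hespanha, 2009). The graphs that arise are Ferrers graphs. For scalar product weights these have explicit spanning tree formulas (Ehrenborg and van Willigenburg, 2004). Our weights are matrices that need not commute, so we work with inequalities instead. One step uses the classical device of averaging a design over a symmetry (Pukelsheim, 2006).

Section 2 states the problem, and Section 3 introduces the graph of an EMP. Cascades of any length are treated in Section 4 and long cascades in Section 5. Section 6 gives examples and Section 7 concludes.

## 2. Problem statement

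A cascade network has nodes $1,\dots,n$, and module $k$ leads from node $k$ to node $k+1$. An EMP consists of a set $\mathcal B$ of excited nodes and a set $\mathcal C$ of measured nodes:
$$
w_1=r_1,\qquad w_{k+1}=G(q,\theta_k)w_k+r_{k+1},\qquad y_j=w_j+e_j\quad(j\in\mathcal C),
$$
where $r_i=0$ for $i\notin\mathcal B$. The vectors $\theta_k\in\mathbb R^p$ are estimated as separate parameters.

An EMP is *minimal* if it makes the network generically identifiable with the least value of $|\mathcal B|+|\mathcal C|$. This happens exactly when $\mathcal B$ and $\mathcal C$ partition the nodes, $1\in\mathcal B$ and $n\in\mathcal C$ (Bazanella et al., 2019; Mapurunga and Bazanella, 2021a). From now on all EMPs are minimal and $n\ge4$.

**Assumption 2.1.** All modules have the same parametrization and the same true parameter. At this parameter, $G$ and its gradient $G'=\partial G/\partial\theta$ are proper, stable and rational. Moreover $G\not\equiv0$, and the entries of $G'$ are linearly independent over $\mathbb R$.

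**Assumption 2.2.** The excitations and the noises are mutually independent zero-mean white processes. The excitations have variance $\sigma^2>0$. The noises are Gaussian with variance $\lambda>0$.

Both assumptions hold throughout. The last sentence of Assumption 2.1 only ensures that the information matrix $M$ is invertible.

The asymptotic covariance of the prediction error estimate is $P=M^{-1}$, where $M=\lambda^{-1}\sum_{j\in\mathcal C}\mathbb E\,\nabla\hat y_j\nabla\hat y_j^T$ and $\hat y_j$ is the predictor of $y_j$ (Ljung, 1999). Let $P_k$ be the diagonal block of $P$ belonging to $\theta_k$, and put
$$
J=P_1+\dots+P_{n-1},\qquad\text{so that}\qquad \operatorname{tr}P=\operatorname{tr}J .
$$

**Problem 1.** Find the minimal EMPs that minimize $\operatorname{tr}P$ (A-optimality) or $\det P$ (D-optimality).

**Definition 2.1.** Write $a=|\mathcal B|$ and $b=|\mathcal C|$. An EMP is *split* if $\mathcal B=\{1,\dots,a\}$. It is *balanced* if it is split and $|a-b|\le1$. Module $k$ is *direct* if $k\in\mathcal B$ and $k+1\in\mathcal C$.

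The *mirror* of an EMP is obtained by reversing the order of the nodes and exchanging excitations with measurements. Mirroring reverses the order of the blocks of $M$ (Mapurunga and Bazanella, 2021b, Theorem 5.1), so it preserves $J$ and $\det P$. We set
$$
m=\lfloor n/2\rfloor,\qquad m'=\lceil n/2\rceil .
$$
A star marks quantities of the balanced EMP with $a=m'$ and $b=m$.

The module enters the problem through the matrices
$$
X_d=\int g^{d-1}\,\Xi\,d\nu\qquad(d\ge1),\tag{1}
$$
where $g=|G(e^{i\omega})|^2$, $\ \Xi=\operatorname{Re}\,[G'(e^{i\omega})G'(e^{i\omega})^H]\succeq0$, and $d\nu=\sigma^2d\omega/(2\pi\lambda)$ on $[-\pi,\pi]$. They are positive definite by Assumption 2.1. They form a convex sequence, because
$$
X_{d+2}-2X_{d+1}+X_d=\int(g-1)^2g^{d-1}\,\Xi\,d\nu\succeq0.\tag{2}
$$

The four-node condition of Mapurunga and Bazanella (2021b, Section 4), written there as $B\succcurlyeq A$, is
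$$
X_2\succeq X_1.\tag{3}
$$
It holds whenever $|G|\ge1$ on the unit circle. By (2), it implies $X_1\preceq X_2\preceq X_3\preceq\cdots$.

## 3. Comparing patterns through a graph

The *graph* of an EMP has an edge $(i,j)$ whenever $i\in\mathcal B$, $j\in\mathcal C$ and $i<j$. This edge has length $j-i$ and weight $X_{j-i}$. The *degree* $D_v$ of a node is the sum of the weights of its edges. With $|x|_X^2=x^TXx$, define
$$
E(\phi)=\sum_{(i,j)}|\phi_j-\phi_i|^2_{X_{j-i}},\qquad\phi_1,\dots,\phi_n\in\mathbb R^p .
$$
Fix a nonzero $z\in\mathbb R^p$ and write $R_k=z^TP_kz$.

**Lemma 3.1.** The determinant of $M$ equals that of the quadratic form $E$ with any one $\phi_v$ set to zero. Moreover,
$$
R_k=\max_\phi\ \{2z^T(\phi_{k+1}-\phi_k)-E(\phi)\}.\tag{4}
$$

**Proof.** The derivative of $\hat y_j$ in the direction $\vartheta=(\vartheta_1,\dots,\vartheta_{n-1})$ is
$$
\sum_{i\in\mathcal B,\ i<j}(\vartheta_i+\dots+\vartheta_{j-1})^TG'G^{j-i-1}r_i .
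$$
Put $\vartheta_k=\phi_{k+1}-\phi_k$. Independence of the inputs and Parseval's formula give $\vartheta^TM\vartheta=E(\phi)$. Once one $\phi_v$ is set to zero, this change of variables has determinant $\pm1$. Finally, $\xi^TM^{-1}\xi=\max_\vartheta(2\xi^T\vartheta-\vartheta^TM\vartheta)$ for every $\xi$. ∎

By (4), $R_k$ is a nonincreasing convex function of the form $E$.

**Lemma 3.2.**

(a) If a path with edge lengths $d_1,\dots,d_t$ joins $k$ to $k+1$, then $P_k\preceq\sum_iX_{d_i}^{-1}$. Equality holds if the graph is a tree.

(b) If module $k$ is not direct, then $R_k\ge z^TD_k^{-1}z+z^TD_{k+1}^{-1}z$. If it is direct, then
$$
R_k\ge z^T(D_k+X_1)^{-1}z+z^T(D_{k+1}+X_1)^{-1}z .
$$

**Proof.** For (a), keep only the edges of the path in (4) and maximize over the differences along it. In a tree the other edges can be given zero differences, so nothing is lost.

For (b), restrict (4) to those $\phi$ that vanish outside $\{k,k+1\}$. If the module is not direct, then $E=|\phi_k|^2_{D_k}+|\phi_{k+1}|^2_{D_{k+1}}$. If it is direct, $E$ has the additional summand $-2\phi_k^TX_1\phi_{k+1}\le|\phi_k|_{X_1}^2+|\phi_{k+1}|_{X_1}^2$. ∎

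We call the two summands in (b) the *terms* that nodes $k$ and $k+1$ supply to module $k$. Each node other than $1$ and $n$ supplies two terms, and at most one of these goes to a direct module.

Part (a) already extends Theorems 4.1 and 5.3 of Mapurunga and Bazanella (2021b) to any number of nodes.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, every split EMP with $2\le a\le n-2$ satisfies $J\prec J^{\mathrm I}$, where $J^{\mathrm I}$ belongs to the EMP with $\mathcal B=\{1\}$.

**Proof.** The graph for $\mathcal B=\{1\}$ is a star. Hence $P_1^{\mathrm I}=X_1^{-1}$ and $P_k^{\mathrm I}=X_{k-1}^{-1}+X_k^{-1}$ for $k\ge2$.

In the split EMP, the path through node $a+1$ gives $P_k\preceq P^{\mathrm I}_{a+1-k}$ for $k<a$. The path through node $1$ gives $P_k\preceq P_k^{\mathrm I}$ for $k>a$. Nodes $a$ and $a+1$ are joined by an edge and also by the path $a,\ a+2,\ a-1,\ a+1$. Keeping both in (4) gives
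$$
P_a\preceq\big[X_1+(2X_2^{-1}+X_3^{-1})^{-1}\big]^{-1}\prec P_1^{\mathrm I}.
$$
Adding these inequalities proves the claim. ∎

## 4. Cascade networks of any length

In this section we assume (3). The proofs use only (3), $X_1\succ0$, and a representation (1) with a finite measure $\nu$ and bounded $g\ge0$, $\Xi\succeq0$. We need this generality in Section 5.

The modules near the two ends will be compared through the forms $E$. For the remaining modules we compare the lower bound of Lemma 3.2 with an upper bound for the balanced EMP.

For $1\le l\le d$, put
$$
T(d,l)=X_{d-l+1}+\dots+X_d,\qquad U(d,l)=z^TT(d,l)^{-1}z .
$$
We also write
$$
S_l=T(l,l),\qquad u_l=U(l,l),\qquad s=u_m,\qquad\delta=u_{m-1}-\tfrac m{m-1}s .
$$

**Lemma 4.1.**

(a) $U(d,l)$ is nonincreasing in each argument and convex in $l$. Also $U(d,l+1)\ge\frac l{l+1}U(d,l)$ for $l<d$.

(b) The sequence $lu_l$ is nonincreasing. Hence $\delta\ge0$, and $u_l\ge\frac ml s+\delta$ for $l<m$.

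(c) $u_l+U(l+1,l)\ge\frac{2m}ls$ for $l<m$.

**Proof.** Matrix inversion is order reversing and convex on positive definite matrices.

Since $X_d$ is nondecreasing, $T(d,l)$ is nondecreasing in each argument and concave in $l$, and $T(d,l+1)\preceq\frac{l+1}lT(d,l)$. This gives (a).

The averages $S_l/l$ are nondecreasing, which gives (b).

By (2), $S_{l+1}\preceq\frac{l+1}2(X_1+X_{l+1})$. Therefore
$$
\tfrac12\big(S_l+T(l+1,l)\big)=S_{l+1}-\tfrac12(X_1+X_{l+1})\preceq\tfrac l{l+1}S_{l+1}.
$$
Thus $u_l+U(l+1,l)\ge2\frac{l+1}lu_{l+1}$, and (c) follows from (b). ∎

The *rank* of an excited node is its position among the excited nodes, counted from the source. The rank of a measured node is its position among the measured nodes, counted from the sink.

For the rest of this section, $k$ is the length of the initial run of excited nodes and $k'$ is the length of the final run of measured nodes. A split EMP has $(k,k')=(a,b)$. Every other EMP has $k<a$ and $k'<b$.

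**Lemma 4.2.**

(a) Identify each node of an EMP with the node of the same type and rank in the split EMP with the same $a$ and $b$. Then $E\le E^{\rm split}$, and the two forms differ unless the EMP is split.

(b) Each term supplied by the excited node of rank $i$ is at least $U(n-i,b)$, except possibly the term that node $k$ supplies to module $k$. This *exceptional* term is at least $\frac b{b+1}U(n-k,b)$. If $k<a$, it is also at least $U(n-k,b+1)$.

(c) The mirrored statements hold for measured nodes, with $a$ and $b$ exchanged and $k'$ in place of $k$.

**Proof.** The identification moves excited nodes toward the source and measured nodes toward the sink. Every edge survives and none becomes shorter. If the EMP is not split, a new edge appears. This proves (a).

Let the excited node of rank $i$ be node $v\ge i$. It has $b-(v-i)$ edges, whose lengths are distinct and at most $n-v$. Hence
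$$
D_v\preceq X_{n-i-b+1}+\dots+X_{n-v}\preceq T(n-i,b).
$$
If $v>i$, the middle sum omits $X_{n-i}$, so $D_v+X_1\preceq T(n-i,b)$ as well. If $v=i$, the node lies in the initial run, and it supplies a term to a direct module only when $v=k$.

Node $k$ has $b$ edges, so $D_k+X_1\preceq\frac{b+1}bD_k$. If $k<a$, then also $T(n-k,b)+X_1\preceq T(n-k,b+1)$. This proves (b), and (c) follows by mirroring. ∎

**Lemma 4.3.** Consider a split EMP with $a\ge b+2$. Then $\det M<\det M^*$, and
$$
R_i+R_{n-i}\ge R_i^*+R_{n-i}^*\qquad(1\le i<b).
$$

**Proof.** Retain the variables $x_j=\phi_j$ and $x_j'=\phi_{n+1-j}$ for $j\le b$, and minimize $E$ over the others. The edges between retained nodes contribute a form with the symmetry $E_0(x,x')=E_0(x',x)$. Put $t=a-b$ and
$$
N_l(x)=\min_\xi\sum_{j=1}^b|\xi-x_j|^2_{X_{n+1-b-l-j}}\qquad(1\le l\le t).
$$
These forms are nonincreasing in $l$. The reduced forms of the EMP and of its mirror are
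$$
F=E_0+\sum_{l\le t}N_l(x'),\qquad\bar F=E_0+\sum_{l\le t}N_l(x).
$$

Let $t_1=m'-b$ and $t_2=m-b$. Both are positive, and $t_1+t_2=t$. In the balanced graph, delete the edges with no retained endpoint. There is at least one such edge. The reduced form of the remaining graph is
$$
F^\circ=E_0+\sum_{l\le t_1}N_l(x')+\sum_{l\le t_2}N_l(x)\ \ge\ \tfrac{t_1}tF+\tfrac{t_2}t\bar F .
$$
By monotonicity and convexity in (4),
$$
R_i^*\le\tfrac{t_1}tR_i+\tfrac{t_2}tR_{n-i},\qquad R_{n-i}^*\le\tfrac{t_1}tR_{n-i}+\tfrac{t_2}tR_i
$$
for $i<b$. Their sum is the displayed claim.

For determinants, set one retained variable to zero. Then $\det F=\det\bar F$, so concavity of $\log\det$ gives $\det F^\circ\ge\det F$. The numbers $\Delta_l=\det T(n-b-l,b)$ are nonincreasing. Restoring a deleted edge strictly increases the determinant, so the Schur complement formula yields
$$
\det M^*>\det F^\circ\prod_{l\le t_1}\Delta_l\prod_{l\le t_2}\Delta_l\ \ge\ \det F\prod_{l\le t}\Delta_l=\det M.\qquad∎
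$$

We now bound the balanced EMP from above. Its excited node of rank $i$ has degree $T(n-i,m)$, and its measured node of rank $j$ has degree $T(n-j,m')$. Put
$$
f_i=U(n-i,m),\qquad f_j'=U(n-j,m').
$$
Both sequences are nondecreasing. They end at $f_{m'}=s$ and $f'_m=u_{m'}\le\frac m{m'}s$.

**Lemma 4.4.** For $1\le i<m'$ and $1\le j<m$,
$$
R_i^*\le(1-\tfrac1i)f_i+(1+\tfrac1i)f_{i+1},\qquad R_{n-j}^*\le(1-\tfrac1j)f_j'+(1+\tfrac1j)f_{j+1}'.\tag{5}
$$
The direct module satisfies
$$
R^*_{m'}<\big(1+\tfrac m{m'}\big)s.\tag{6}
$$

**Proof.** Keep only the edges at nodes $1,\dots,i+1$. Lower the weights at nodes $1,\dots,i$ to those at node $i$. If $\bar\phi$ is the mean of $\phi_1,\dots,\phi_i$, this gives
$$
E^*\ge\sum_{l\le i}|\phi_l-\bar\phi|^2_{D_i}+\sum_{v\in\mathcal C}\Big(i\,|\bar\phi-\phi_v|^2_{X_{v-i}}+|\phi_{i+1}-\phi_v|^2_{X_{v-i-1}}\Big).
$$
Since $X_{v-i}\succeq X_{v-i-1}$, we obtain
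$$
E^*\ge\tfrac i{i-1}|\phi_i-\bar\phi|^2_{D_i}+\tfrac i{i+1}|\phi_{i+1}-\bar\phi|^2_{D_{i+1}} .
$$
For $i=1$ we have $\phi_1=\bar\phi$, and the first summand is omitted. Substitution in (4) proves the first inequality of (5). The second is proved in the same way from the sink.

For (6), put $\chi_l=\phi_{m'+1-l}$ and $\psi_t=\phi_{m'+t}$. The edge between these two nodes has length $l+t-1$. We claim that
$$
E^*(\phi)\ge\tfrac{m'}mQ,\qquad\text{where}\quad Q=\sum_{t=2}^m|\psi_t-\psi_1|^2_{X_t}.\tag{7}
$$
Take weights $c_1=1$ and $c_2,\dots,c_m\ge0$, any quadratic seminorm, and any vector $\chi$. The weighted variance identity gives
$$
\sum_tc_t|\psi_t-\psi_1|^2\le\sum_{t<t'}c_tc_{t'}|\psi_t-\psi_{t'}|^2\le\Big(\sum_tc_t\Big)\sum_tc_t|\psi_t-\chi|^2.\tag{8}
$$
Apply (8) with $c_t=g^{t-1}$, the seminorm $|\cdot|_\Xi$, and $\chi=\chi_l$. Multiply by $g^{l-1}/\sum_tc_t$, sum over $l\le m$, and integrate. This shows that the edges with $l\le m$ contribute at least $Q$ to $E^*$.

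If $m'=m+1$, the edges with $l=m+1$ have weights at least $X_m$. By (8) with $c_t=1$ and the norm $|\cdot|_{X_m}$, they contribute at least $Q/m$. This proves (7).

The value of $\chi_1$ that minimizes $E^*$ is $\chi^\circ=S_m^{-1}\sum_tX_t\psi_t$. Completing the square and applying (7) at this value gives
$$
E^*(\phi)\ge|\chi_1-\chi^\circ|^2_{S_m}+\tfrac{m'}mQ .
$$
With $y=S_m^{-1}z$ we have
$$
z^T(\psi_1-\chi_1)=z^T(\chi^\circ-\chi_1)+\sum_{t\ge2}y^TX_t(\psi_1-\psi_t).
$$
Hence (4) gives $R^*_{m'}\le s+\frac m{m'}(s-|y|^2_{X_1})$, which implies (6). ∎

Let $1\le l<m'$ and $1\le l'<m$. Since $f_i$ is nondecreasing, $\sum_{i=l}^{m'-1}(f_{i+1}-f_i)/i\le(s-f_l)/l$, and similarly for $f'_j$. Summing Lemma 4.4 therefore gives
$$
\sum_{i=l}^{n-l'}R_i^*<(1-\tfrac1l)f_l+(1-\tfrac1{l'})f'_{l'}+2\sum_{l<i<m'}f_i+2\sum_{l'<j<m}f_j'+H(l,l'),\tag{9}
$$
where
$$
H(l,l')=\big(2+\tfrac1l+\tfrac m{m'}\big)s+\big(1+\tfrac1{l'}\big)u_{m'}\ \le\ \big(4+\tfrac1l+\tfrac1{l'}\big)s.\tag{10}
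$$

**Theorem 4.1.** Consider a cascade network with $n\ge4$ nodes under Assumptions 2.1 and 2.2, and suppose that $X_2\succeq X_1$. Then every minimal EMP that is not balanced satisfies
$$
J\succ J^*,\qquad\operatorname{tr}P>\operatorname{tr}P^*,\qquad\det P>\det P^*.
$$
In addition,
$$
J-J^*\succeq S_{m-1}^{-1}-\tfrac{m+1}{m-1}S_m^{-1}.\tag{11}
$$

**Proof.** By mirroring, assume $a\ge b$. The determinant inequality follows from Lemmas 3.1, 4.2(a) and 4.3. Since $z$ is arbitrary, the other claims follow once we prove
$$
\sum_iR_i-\sum_iR_i^*>\max\Big\{0,\ \delta-\frac s{m-1}\Big\}.\tag{12}
$$

*Case 1: $(a,b)=(m',m)$.* The EMP is not split, so $k<m'$ and $k'<m$. The identification of Lemma 4.2(a) fixes the initial and final runs. Thus $R_i\ge R_i^*$ for $i<k$ and for $i>n-k'$.

We compare the terms supplied to modules $k,\dots,n-k'$ with (9), taking $(l,l')=(k,k')$. By Lemma 4.2:

- Node $k$ supplies at least $\frac m{m+1}f_k\ge(1-\frac1k)f_k$.
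- Node $n+1-k'$ supplies at least $\frac{m'}{m'+1}f'_{k'}\ge(1-\frac1{k'})f'_{k'}$.
- The excited node of rank $i$, for $k<i<m'$, supplies at least $2f_i$.
- The measured node of rank $j$, for $k'<j<m$, supplies at least $2f_j'$.

Two nodes remain. The first measured node has degree $S_k$, and the last excited node has degree $S_{k'}$. Since $S_l+X_1\preceq S_{l+1}$, together they supply at least
$$
V=u_k+u_{k+1}+u_{k'}+u_{k'+1}.
$$
It suffices to show that $V\ge H(k,k')+\delta$.

If $k<m$, Lemma 4.1(b) gives $V\ge(2+\frac mk+\frac m{k'})s+\delta$, and (10) applies.

Otherwise $k=m$ and $m'=m+1$. Then $V\ge(2+\frac m{k'})s+u_{m+1}+\delta$. Using $u_{m+1}\le\frac m{m+1}s$ and $k'\le m-1$, we find
$$
V-H(m,k')-\delta\ \ge\ \Big(\frac{m^2}{(m+1)k'}-\frac1m-\frac m{m+1}\Big)s\ \ge\ \Big(\frac1{m^2-1}-\frac1{m(m+1)}\Big)s>0 .
$$

*Case 2: $a\ge b+2$.* Now $b\le m-1$ and $a\ge m'+1$. Let $h=\min(k,k')\le b$. Lemmas 4.2(a) and 4.3 give
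$$
R_i+R_{n-i}\ge R_i^*+R_{n-i}^*\qquad(i<h).
$$
We compare the terms supplied to modules $h,\dots,n-h$ with (9), taking $l=l'=h$. Convexity in Lemma 4.1(a) gives
$$
U(n-i,b)+U(n-i,a)\ge f_i+f_i'\qquad(i\le b).\tag{13}
$$
We divide the nodes into four groups.

(i) *The two nodes of rank $h$.* Each supplies one term. By Lemma 4.2 and (13), their sum is at least $\frac b{b+1}(f_h+f_h')\ge(1-\frac1h)(f_h+f_h')$.

(ii) *The two nodes of rank $i$, for each $h<i\le b$.* If none of their four terms is exceptional, these terms sum to at least $2(f_i+f_i')$ by (13).

As $k=h$ or $k'=h$, the whole group contains at most one exceptional term. It can be that of a measured node only if $k<k'$, and then the EMP is not split and $k'<b$. So Lemma 4.2 applies in either case, and one copy of the left side of (13) is replaced by
$$
U(n-i,b+1)+U(n-i,a)\qquad\text{or}\qquad U(n-i,b)+U(n-i,a+1).
$$
By Lemma 4.1(a), each of these is at least
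$$
U(n-i,m+1)+U(n-i,m')\ge f_i+f_i'-\frac s{m+1}.
$$
The total deficit of this group is thus at most $s/(m+1)$.

(iii) *The excited nodes of rank $i$, for $b<i\le a-2$.* Each of their terms is at least $U(n-i,b+1)$. For $i<m'$ this is at least $f_i$. For $i\ge m'$ it is at least $u_{n-i}\ge s$, and hence at least every $f_j'$. The number of ranks of the second kind is $a-1-m'=m-1-b$, which is the number of indices $b<j<m$.

Groups (i)–(iii) cover everything in (9) except $H(h,h)\le(4+\frac2h)s$ and the deficit from (ii).

(iv) *The excited nodes of ranks $a-1$ and $a$.* Suppose first that the EMP is split. Then $h=b$, and group (ii) is empty. The four terms sum to at least
$$
V=2U(b+1,b)+u_b+u_{b+1},
$$
where $U(b+1,b)\ge u_{b+1}\ge s$. Lemma 4.1(c) gives
$$
V\ge\big(\tfrac{2m}b+2\big)s\ge\big(4+\tfrac2b\big)s .
$$
Lemma 4.1(b) gives
$$
V\ge\big(\tfrac mb+3\big)s+\delta\ge\big(4+\tfrac2b\big)s+\delta-\tfrac s{m-1}.
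$$
Together these prove (12).

Suppose now that the EMP is not split, so that $h\le b-1\le m-2$. The node of rank $a$ has no exceptional term. The four terms therefore sum to at least $2u_b+U(b+1,b)+u_{b+1}$.

One of the estimates made so far can be improved. If $h=k'$, the last excited node has degree $S_h$. One of its terms then equals $u_h$, although we counted it as $u_b$. If instead $h=k$, the first measured node has degree $S_h$. It has rank $b$, and one of its terms equals $u_h$, although group (ii) counted it as $u_a\le u_b$.

In both cases we gain at least $u_h-u_b$. By Lemma 4.1, the amount available is at least
$$
u_h+\big(u_b+U(b+1,b)\big)+u_{b+1}\ge\Big(\frac mh+\frac{2m}b+1\Big)s+\delta\ge\Big(4+\frac2h+\frac2{m-1}\Big)s+\delta .
$$
This exceeds $H(h,h)+\frac s{m+1}+\delta$, so (12) holds in this case too. ∎

Condition (3) involves two $p\times p$ matrices and does not depend on $n$. A single test on the module thus certifies the balanced EMP for cascades of every length.

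## 5. Long cascade networks

We now drop (3). The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $d$ or the EMP. The case of unit peak gain needs the following estimate.

**Lemma 5.1.** Suppose that $\|G\|_\infty=1$ and $|G|\not\equiv1$. Then there are a positive number $\alpha\ne1$ and a unit vector $z_0$ such that, for all $d\ge1$,
$$
X_d\succeq c\,d^{-\alpha}I,\qquad z_0^TX_dz_0\le C\,d^{-\alpha}.
$$

**Proof.** The analytic function $1-g\ge0$ has finitely many zeros $\omega_l$ on the circle, of even orders $2\gamma_l$. For $z\ne0$, let $j_l(z)$ be the order of vanishing of $z^TG'(e^{i\omega})$ at $\omega_l$. Each $j_l$ takes at most $p$ values. Define
$$
\alpha=\max_{|z|=1}\ \min_l\ \frac{2j_l(z)+1}{2\gamma_l},
$$
and let $z_0$ attain the maximum. By parity, $\alpha\neq1$. Near $\omega_l$ we have $g\le\exp(-c|\omega-\omega_l|^{2\gamma_l})$, and away from these points $g$ is bounded away from $1$. Integration gives the upper bound.

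Let $\bar j_l$ be the largest integer with $(2\bar j_l+1)/(2\gamma_l)\le\alpha$. For each unit vector $z$ there is an $l$ such that $z^TG'$ has a nonzero Taylor coefficient of order at most $\bar j_l$ at $\omega_l$. By compactness, one such coefficient has modulus at least $c$, uniformly in $z$.

For this $l$, consider the interval $|\omega-\omega_l|\le\tau=d^{-1/(2\gamma_l)}$. On it, $g^{d-1}\ge c$ for large $d$. Taylor's formula and the equivalence of norms on polynomials of degree at most $\bar j_l$ give
$$
z^TX_dz\ge c\,\tau^{2\bar j_l+1}-C\,\tau^{2\bar j_l+3}.
$$
This proves the lower bound for large $d$. Decreasing $c$ covers the remaining values. ∎

**Theorem 5.1.** Fix a module, and let Assumptions 2.1 and 2.2 hold. There is an $n_0$, depending on the module, such that the following hold for all $n\ge n_0$.

1. If $\|G\|_\infty>1$ or $|G|\equiv1$, then $J\succ J^*$ for every minimal EMP that is not balanced.
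2. In every other case, the balanced EMP is not A-optimal.
3. If $\|G\|_\infty<1$, then $\operatorname{tr}P^*\ge c\,\|G\|_\infty^{-n}$, while some minimal EMP has $\operatorname{tr}P\le Cn$.

**Proof.** If $|G|\equiv1$, then $X_2=X_1$ and Theorem 4.1 applies. Three cases remain.

*Case 1: $\|G\|_\infty>1$.* Let $X_d^+$ be the integral (1) restricted to $\{g\ge1\}$, and put $\tilde X_d=X_d^++X_1$. Then
$$
X_d^+\preceq X_d\preceq\tilde X_d .
$$
The sequence $\tilde X_d$ satisfies (3). It has a representation (1), with one added atom at which $g=1$. So Section 4 applies to it, and we mark its quantities with a tilde.

Choose $1<\kappa<\rho<\|G\|_\infty^2$. The set $\{g\ge\rho\}$ contains an interval, and the integral of $\Xi$ over an interval is positive definite. Hence
$$
X_d^+\succeq c\rho^dI,\qquad\tilde X_{d+1}-\kappa\tilde X_d\succeq(c\rho^d-C\kappa^d)I .
$$
Summing the second inequality over $d<m$ gives $\tilde S_m\succeq\kappa\tilde S_{m-1}$ for large $m$. By (11), every EMP that is not balanced then satisfies
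$$
J\succeq\tilde J\succeq\tilde J^*+\big(\kappa-\tfrac{m+1}{m-1}\big)\tilde S_m^{-1}.\tag{14}
$$

Next, $X_1\preceq\eta X_m^+$ with $\eta=C\rho^{-m}$. Let $E^+$ be the form of the balanced graph with weights $X_d^+$. For each of its edges,
$$
\phi_j-\phi_i=(\phi_j-\phi_1)-(\phi_n-\phi_1)+(\phi_n-\phi_i).
$$
The three edges on the right have length at least $m$, so $|\phi_j-\phi_i|^2_{X_1}\le9\eta E^+(\phi)$. It follows that
$$
\tilde E^*\le(1+9n^2\eta)E^+\le(1+9n^2\eta)E^* .
$$
Lemma 4.4 gives $\tilde J^*\preceq2n\tilde S_m^{-1}$. Therefore
$$
J^*\preceq(1+9n^2\eta)\tilde J^*\preceq\tilde J^*+18n^3\eta\,\tilde S_m^{-1}.
$$
Since $n^3\eta\to0$ and $\kappa>1$, comparison with (14) proves item 1.

*Case 2: $\|G\|_\infty<1$, or Lemma 5.1 applies with $\alpha>1$.* There is a unit vector $z_0$ whose tail sums $\tau_l=\sum_{d>l}z_0^TX_dz_0$ tend to zero. In the balanced graph, $z_0^TD_iz_0\le\tau_{m'-i}$ for $i<m'$. Lemma 3.2(b) and the Cauchy–Schwarz inequality give
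$$
\operatorname{tr}P^*\ge\sum_{l=1}^{m'-1}\frac1{\tau_l}.
$$
Thus $\operatorname{tr}P^*/n\to\infty$. If $\|G\|_\infty<1$, then $\tau_l\le C\|G\|_\infty^{2l}$, which gives the exponential bound in item 3.

Now excite the odd nodes smaller than $n$ and measure the others. Consecutive nodes are then joined by a path with at most three edges, each of length at most three. Lemma 3.2(a) gives $\operatorname{tr}P\le Cn$. This proves item 3, and item 2 in the present case.

*Case 3: Lemma 5.1 applies with $\alpha<1$.* We show that exchanging the roles of the two central nodes improves the balanced EMP. Here $X_d$ decreases to zero. Put $S=S_m$ and $\varepsilon=\|S^{-1}\|$. Lemma 5.1 gives $cn^{\alpha-1}\le\varepsilon\le Cn^{\alpha-1}$, so $\varepsilon\to0$.

Write $E^*(\phi)=\phi^TL\phi$ with $L=D-W$, where $D$ is the block diagonal matrix of degrees and $W$ holds the edge weights. The kernel of $L$ consists of the constant vectors. The Laplacian of the unweighted complete bipartite graph has smallest nonzero eigenvalue $m$, and all weights are at least $X_{n-1}$. So the pseudoinverse satisfies
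$$
\|L^\dagger\|\le\big(m\,\lambda_{\min}(X_{n-1})\big)^{-1}=O(\varepsilon).
$$

For a node $v$ at bounded distance from the center, $D_v=S+O(1)$, and hence $D_v^{-1}=S^{-1}+O(\varepsilon^2)$. Let $y=D_v^{-1}z$ with $|z|=1$. For any fixed $t$, a sum over the lengths of the edges at $v$ satisfies
$$
\sum_d|X_dy|^2\le t\|X_1\|^2|y|^2+\|X_t\|\,y^TD_vy .
$$
Letting $n$ and then $t$ tend to infinity shows that this sum is $o(\varepsilon)$.

Let $\xi$ be a bounded vector whose blocks sum to zero and vanish beyond a fixed distance from the center. By the last estimate, $\zeta=WD^{-1}\xi$ satisfies $|\zeta|^2=o(\varepsilon)$. Since $\xi=LD^{-1}\xi+\zeta$, we obtain
$$
L^\dagger\xi=D^{-1}\xi+o(\varepsilon)\quad\text{modulo constant vectors},\tag{15}
$$
$$
\xi^TL^\dagger\xi=\xi^TD^{-1}\xi+\xi^TD^{-1}WD^{-1}\xi+o(\varepsilon^2).\tag{16}
$$
The two remainders are $L^\dagger\zeta$ and $\zeta^TL^\dagger\zeta$, respectively.

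Let $v_1,v_2,v_3,v_4$ be the nodes $m'-1,\dots,m'+2$. Keep their labels and types, but place them in the order $v_1,v_3,v_2,v_4$. This describes a new minimal EMP, whose covariance we call $P'$. The edge $(v_2,v_3)$ disappears. Every other edge at $v_2$ or $v_3$ becomes shorter by one, so its weight increases.

Fix $d_0\ge2$ with $8X_{d_0}\preceq5X_1$. Let $\Pi$ be the Laplacian with the following signed weights:

- $-X_1$ on the edge $(v_2,v_3)$;
- $X_{d-1}-X_d$ on each of the two edges of original length $d$ at $v_2$ or $v_3$, for $2\le d\le d_0$.

The new Laplacian is at least $L+\Pi$, and $\Pi$ has bounded rank and norm.

Let $K$ and $K'$ be the Laplacians, with weights $I$, of the paths through the nodes in the old and the new order. Then $\operatorname{tr}P^*=\operatorname{tr}(KL^\dagger)$. For large $n$ we can expand $(L+\Pi)^\dagger$ on the orthogonal complement of the constants, which gives
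$$
\operatorname{tr}P'-\operatorname{tr}P^*\le\operatorname{tr}\big((K'-K)L^\dagger\big)-\operatorname{tr}(K'L^\dagger\Pi L^\dagger)+O(\varepsilon^3).\tag{17}
$$

Write $\langle Y\rangle=\operatorname{tr}(S^{-1}YS^{-1})$. The matrix $K'-K$ replaces the pairs $v_1v_2$ and $v_3v_4$ by $v_1v_3$ and $v_2v_4$. When (16) is applied to these four pairs, the terms $\xi^TD^{-1}\xi$ cancel. The old pairs are not edges of the balanced graph, and the new pairs are edges of weight $X_2$. The first trace in (17) is therefore $-4\langle X_2\rangle+o(\varepsilon^2)$.

By (15), an edge of $\Pi$ with weight $Y$ contributes $4\langle Y\rangle+o(\varepsilon^2)$ to the second trace. The factor is $6$ instead of $4$ when its endpoints are consecutive in the new order. This happens for $(v_2,v_3)$ and for the two edges with $d=2$. Up to $o(\varepsilon^2)$, the second trace is thus
$$
\big\langle-6X_1+12(X_1-X_2)+8(X_2-X_{d_0})\big\rangle=\langle6X_1-4X_2-8X_{d_0}\rangle .
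$$
Consequently
$$
\operatorname{tr}P'-\operatorname{tr}P^*\le-\langle6X_1-8X_{d_0}\rangle+o(\varepsilon^2)\le-\lambda_{\min}(X_1)\,\varepsilon^2+o(\varepsilon^2).
$$
This is negative for large $n$, which completes the proof of item 2. ∎

Item 2 covers, for example, low-pass modules normalized to unit peak gain. For such modules, good performance of the balanced EMP on short cascades cannot be extrapolated to optimality on long ones.

## 6. Examples

In both examples $\sigma^2=\lambda$ and $\theta\ne0$.

**Example 6.1.** For $G=\theta q^{-1}$ we have $X_d=\theta^{2(d-1)}$. By Theorems 4.1 and 5.1, the balanced EMP is A-optimal for every $n\ge4$ if and only if $|\theta|\ge1$. Thus (3) cannot be weakened to $X_2\succeq\gamma X_1$ for any $\gamma<1$.

The guideline can fail with only six nodes. Take $\theta^2=0.1$. Lemma 3.2(b), applied to the first and last modules, gives $\operatorname{tr}P^*\ge2/0.0111>180$. For $\mathcal B=\{1,2,4\}$ and $\mathcal C=\{3,5,6\}$, Lemma 3.2(a) gives
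$$
\operatorname{tr}P\le11+1+102+1+11=126 .
$$

**Example 6.2.** For $G=\theta(1+q^{-1})$ we have $X_1=2$, $X_2=6\theta^2$ and $\|G\|_\infty=2|\theta|$.

- If $|\theta|\ge1/\sqrt3$, the balanced EMP is A- and D-optimal for every $n\ge4$, although $G$ vanishes at $\omega=\pi$.
- If $|\theta|>1/2$, it is A-optimal for all large $n$.
- If $|\theta|\le1/2$, it fails to be A-optimal for all large $n$.

## 7. Conclusion

We have studied the balanced EMP for cascades of identical modules with a uniform signal-to-noise ratio. When $X_2\succeq X_1$, it is the A- and D-optimal minimal EMP for every $n\ge4$, uniquely up to mirroring. For long cascades, it is A-optimal exactly when the module amplifies some frequency or has unit gain at all frequencies.

Some questions remain open. We have not identified the optimal EMP in the cases where the balanced one fails. If $\|G\|_\infty>1$ but (3) fails, our results leave finitely many lengths undecided for each module. Unequal modules and unequal signal-to-noise ratios are outside the scope of the theorems.
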